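# A Junta Theorem and Tight Certification for Universal ℓ∞ Perturbations of Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the best population accuracy that any classifier can keep when a single perturbation of $\ell_\infty$ norm at most $\epsilon\le1$ is added to every input. Existing certificates against such universal perturbations (UPs) bound the accuracy of a given model from below and say nothing about this optimum. We assume that the inputs are standard Gaussian, or have a density of bounded $L^2$ norm relative to the Gaussian. The labels are arbitrary, over a fixed number of classes. We prove that every classifier is matched, up to any fixed loss of accuracy, by a *junta*: a classifier that reads a number of coordinates independent of the dimension $d$. If a fixed fraction of the radius may be given up, $\exp\exp(O(1/\epsilon^2))$ coordinates suffice. With no loss of radius, $\exp\exp(\mathrm{poly}(1/\epsilon))$ suffice. We construct tasks that require $\exp\exp(\Omega(1/\epsilon^2))$ coordinates, so the first bound is optimal. Finally, for fixed radius and tolerance, we show that $O(\log d)$ samples and time polynomial in $d$ suffice to learn a randomized classifier whose certified population accuracy is within that tolerance of the optimum over all classifiers.

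## 1 Introduction

A universal perturbation is chosen once and then added to every input (Moosavi-Dezfooli et al., 2017). This adversary is weaker than the sample-wise adversary, who sees each input before perturbing it. A defender can therefore hope for better accuracy and stronger guarantees.

Zeng et al. (2023) introduced certification against $\ell_\infty$-bounded UPs. They lower bound the worst-case accuracy on a batch by linear relaxation and mixed integer programming, and then transfer the bound to the population. Their experiments leave a large gap. One adversarially trained model is certified at about 31%, although no tested attack brings it below 98%. Later work improved both the verifier and the training (Banerjee & Singh, 2024; Xu & Singh, 2024). All these guarantees are one-sided. A weak certificate may reflect a loose verifier, a small batch, a poor model, or a task on which no model is robust. This leads to the following question:

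*What does an optimal classifier against $\ell_\infty$ UPs look like, and can we find one together with a certificate that matches the optimum?*

We answer this question, up to an arbitrarily small additive error, for Gaussian inputs and for inputs whose density relative to the Gaussian has bounded $L^2$ norm. Nothing is assumed about the labels or the competing models. The answer rests on a masking phenomenon. There is a random perturbation of small $\ell_\infty$ norm that hides from every classifier almost all the information about the label, except what a bounded set of coordinates carries.

With the number of classes, the density bound and the tolerance held fixed, our contributions are the following.

- **A junta theorem (Theorem 1).** Under the input assumption above, the optimal accuracy at radius $\epsilon$ is nearly attained at radius $0.99\epsilon$ by a classifier reading $\exp\exp(O(1/\epsilon^2))$ coordinates. It is nearly attained at radius $\epsilon$ itself with $\exp\exp(\mathrm{poly}(1/\epsilon))$ coordinates.
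- **Tight certification (Theorem 2).** For fixed $\epsilon$, a polynomial-time algorithm uses $O(\log d)$ samples and returns a randomized classifier with a certificate. The certificate is sound for every data distribution. Under the input assumption it is nearly the optimum over all classifiers.
- **Optimality (Theorem 3).** For small $\epsilon$, some Gaussian tasks are solved almost perfectly under UPs, yet require $\exp\exp(\Omega(1/\epsilon^2))$ coordinates and as many samples. On these tasks no classifier does noticeably better than guessing against sample-wise perturbations of the same radius.

The constants are very large, and Theorem 3 shows that this is unavoidable. Our lower certificate applies to the classifier we learn. For a network supplied in advance, we obtain an upper bound on its robust accuracy and a certified replacement that is nearly as good or better.

## 2 Background and Related Work

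**Certification Against UPs** The population bound of Zeng et al. (2023) holds for any data distribution, but has no matching upper bound. Banerjee & Singh (2024) tighten the batch problem by optimizing the linear relaxations of several executions jointly. Universal adversarial training (Shafahi et al., 2020) and certified training for UPs (Xu & Singh, 2024) produce more robust models, without a guarantee of optimality. We use the same population objective as these works.

**Limits of Robustness** Isoperimetry limits the sample-wise robustness of all classifiers (Fawzi et al., 2018; Shafahi et al., 2019), but the perturbations it supplies depend on the input. UPs are known to exist under geometric assumptions on the decision regions (Moosavi-Dezfooli et al., 2018; Dohmatob et al., 2023). Dohmatob (2020) gives classifier-independent bounds by translating the class-conditional distributions. To our knowledge, no structure theorem for all UP-robust classifiers was known.

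**Junta Theorems** Friedgut (1998) proved that a Boolean function of bounded total influence is close to a junta of singly exponential size. Continuous analogues are due to Austin (2016) and Bouyrie (2017). Their hypotheses correspond to sample-wise $\ell_\infty$ robustness. Theorem 3 shows that robustness to UPs implies no singly exponential bound.

**Techniques** We decompose tensors by the greedy method of Frieze & Kannan (1999), into pieces that are regular in the sense of De & Servedio (2014). See also Kane (2012). Bounding the errors of integration by parts through tensor contractions is standard in Gaussian analysis (Nourdin & Peccati, 2012). Our learner thresholds estimated low-degree coefficients, following Linial et al. (1993) and Eskenazis & Ivanisvili (2022).

## 3 Methodology

### 3.1 Problem Formulation

An example is a pair $(X,Y)\in\mathbb R^d\times[K]$. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$.

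**Assumption 1.** The law of $X$ has a density $\varrho$ with respect to $\gamma$, and $\|\varrho\|_{L^2(\gamma)}\le M$.

Standard Gaussian inputs have $M=1$. The assumption also covers a Gaussian conditioned on an event of constant probability, and mixtures of Gaussians with identity covariance and means of bounded Euclidean norm.

A *classifier* is a measurable map $f$ from $\mathbb R^d$ to the probability vectors on $[K]$. It is a *$J$-junta* if it depends only on the coordinates in $J\subseteq[d]$. Define

$$U(f,\delta)=\mathbb E\,f_Y(X+\delta),\qquad \mathrm{Acc}_\epsilon(f)=\inf_{\|\delta\|_\infty\le\epsilon}U(f,\delta),\qquad \mathrm{OPT}_\epsilon=\sup_f\mathrm{Acc}_\epsilon(f).$$

For deterministic $f$, the quantity $U(f,\delta)$ is the actual robust probability of Zeng et al. (2023).

Let $g_c(x)=\varrho(x)\,\mathbb P(Y=c\mid X=x)$ and $f^\delta=f(\cdot+\delta)$. In $L^2(\gamma;\mathbb R^K)$ we have

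$$U(f,\delta)=\langle g,f^\delta\rangle,\qquad \|g\|\le M,\qquad \|f^\delta\|\le1.$$

Let $H_\alpha$ be the orthonormal Hermite polynomials. The coefficients of $g$ are $\hat g_c(\alpha)=\mathbb E[\mathbb 1(Y=c)H_\alpha(X)]$. We write $\mathsf P_{\le k}$ and $\mathsf P_{>k}$ for the projections by degree, and $\Pi_J$ for averaging under $\gamma$ over the coordinates outside $J$.

A classifier is *$\Lambda$-smooth* if it is $C^1$ and $\sum_c\|\nabla f_c\|^2\le\Lambda^2$ everywhere. The identity $\mathbb E_\gamma\|\nabla u\|^2=\sum_\alpha|\alpha|\,\hat u(\alpha)^2$ shows that such a classifier satisfies

$$\|\mathsf P_{>k}f^\delta\|\le\Lambda/\sqrt k\qquad\text{for every }\delta. \tag{1}$$

Throughout, $C,C_0,C_1$ denote sufficiently large absolute constants.

### 3.2 Masking with a Bounded Universal Perturbation

The degree-$\ell$ part of the label contributes a term $\langle G,\nabla^\ell F(\delta)\rangle$ to the accuracy. Here $G$ is a tensor of Hermite coefficients and $F$ is the Gaussian smoothing of the classifier. We want a random perturbation that cancels this term for all classifiers at once. For a tensor, $\|\cdot\|$ denotes the Euclidean norm of its entries.

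**Definition 1.** A random vector $\nu$ *masks* a tensor $G\in(\mathbb R^d)^{\otimes\ell}$ *to level $\beta$* if
$$|\mathbb E\langle G,\nabla^\ell F(\nu)\rangle|\le\beta$$
for every $F\in C^\ell(\mathbb R^d)$ such that $\|\nabla^jF(x)\|\le1$ for all $x$ and all $0\le j\le\ell$.

**Proposition 1.** *Let $k\ge1$, $0<\sigma\le1$ and $B\ge(C_0k^2/\sigma)^k$. Consider at most $B$ tensors of orders between $1$ and $k$. Suppose that each has norm at most $1$ and entries of absolute value at most $B^{-50^k}$. Then a single random vector $\nu$ with $\|\nu\|_\infty\le\sigma$ masks all of them to level $2/B$.*

No parameter depends on $d$. The perturbation must have strongly dependent coordinates. For example, independent centered noise of small amplitude barely changes $d^{-1/2}\sum_ix_i$, whereas a common random shift hides it. For tensors whose flattenings are all small, we replace the common shift by a multilinear function of the remaining noise. Other tensors are split into products of lower order. The proof is in Appendix A.1.

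### 3.3 Reduction to a Junta

Put $\tau_k=(2K)^{-\exp(C_1k)}$, and let $J_k$ collect the coordinates that occur in large coefficients of low degree:

$$J_k=\{i:\ \alpha_i>0\text{ for some }c,\alpha\text{ with }|\alpha|\le k\text{ and }|\hat g_c(\alpha)|\ge M\tau_k\}.$$

The sets $J_k$ increase with $k$. By Parseval's identity, $|J_k|\le k/\tau_k^2\le(2K)^{\exp(Ck)}$.

**Theorem 1** (Junta theorem). *Suppose Assumption 1 holds, and let $\epsilon,\eta\in(0,1]$. Choose a radius $\epsilon'$ and a degree $k$ in either of two ways:*

- *(a) $\epsilon'=\epsilon-\sigma$ and $k=\lceil CM^2/(\sigma\eta)^2\rceil$, for any $0<\sigma\le\epsilon$;*
- *(b) $\epsilon'=\epsilon$ and $k=\lceil(CM/(\epsilon\eta))^{\exp(CM^2/\eta^2)}\rceil$.*

*Then for every $J\supseteq J_k$ and every classifier $f$, there is an $(\eta\sqrt k/M)$-smooth $J$-junta $f'$ with*
$$\mathrm{Acc}_{\epsilon'}(f')\ge\mathrm{Acc}_\epsilon(f)-\eta.$$

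The proof is in Appendix A.2. The set $J_k$ depends on the task alone, so it serves all models. In case (a), $f'$ is obtained by smoothing $f$ with the masking noise and averaging over the coordinates outside $J$. In case (b), an Ornstein–Uhlenbeck step recovers the lost radius.

Randomization is inessential in the accuracy bound. We may assume that $J$ contains some coordinate $j$, and use the fractional part of $x_j/t$ as the coin. This gives deterministic $J$-juntas that converge weak-\* to $f'$ as $t\to0$. The translates of the density of $g_c\,d\gamma$ by vectors in the cube form a compact subset of $L^1$, so the worst-case accuracies converge too.

## 4 Certification on the Entire Population

Theorem 1 reduces the optimization over all classifiers and all perturbations to a problem of bounded dimension. In that problem the batch accuracy converges uniformly over perturbations, which gives a two-sided guarantee.

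**Theorem 2** (Tight certification). *Let $\epsilon,\eta,\epsilon',k$ be as in either case of Theorem 1, and let $0<\xi<1$. There is an algorithm that draws*
$$n=\lceil(2K)^{\exp(Ck)}\ln(2d/\xi)\rceil$$
*independent examples and returns a junta $h$ and a number $v$, with the following guarantees.*

1. *For every distribution of $(X,Y)$, with probability at least $1-\xi$, we have $\mathrm{Acc}_{\epsilon'}(h)\ge v$.*
2. *Under Assumption 1, with probability at least $1-\xi$, we also have $v\ge\mathrm{OPT}_\epsilon-13\eta$.*

*The algorithm uses $O(nd^k)$ arithmetic operations. The implied constant depends only on $k$, $K$, $M$, $\epsilon$ and $\eta$.*

The proof is in Appendix A.3. In case (b), the two guarantees combine to give

$$v\le\mathrm{Acc}_\epsilon(h)\le\mathrm{OPT}_\epsilon\le v+13\eta.$$

One number thus certifies the learned classifier from below and every other model from above. A small $v$ means that the task admits no robust classifier, whatever the architecture, training method or verifier. If Assumption 1 fails, the lower certificate remains valid.

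## 5 Optimality and Implications

The doubly exponential bounds in Theorems 1 and 2 are a property of the threat model.

**Theorem 3.** *For every $\eta\in(0,1/4)$ there is $c>0$ such that the following holds for all $0<\epsilon\le c$. There are a dimension $d\ge\exp\exp(c/\epsilon^2)$ and a balanced binary label $Y=y(X)$, with $X\sim N(0,I_d)$, such that:*

1. *Some deterministic classifier has $\mathrm{Acc}_\epsilon\ge1-\eta$.*
2. *Every junta on at most $\eta^2d$ coordinates has clean accuracy at most $1/2+\eta$.*
3. *Every classifier has sample-wise robust accuracy $\mathbb E\inf_{\|\delta\|_\infty\le\epsilon}f_Y(X+\delta)\le1/2+\eta$.*
4. *Flip the signs of the coordinates in the definition of $y$ uniformly at random, which preserves items 1–3. A learner given at most $\eta^4d/4$ examples then exceeds clean accuracy $1/2+\eta$ with probability at most $1/4$.*

The proof is in Appendix A.4. The label is computed by a deep multilinear network. Each layer reshapes a vector of length $n^2$ into an $n\times n$ matrix and multiplies it by a fresh block of the input. The robust classifier clips the singular values of each matrix. A UP then adds only $O(\epsilon^2)$ to the relative squared error per layer, while each layer squares the number of relevant coordinates.

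**Implication for model size and sample size** Fix $K$, $M$ and a small $\eta$, and take $\sigma=\epsilon/100$. Theorems 1(a) and 3 show that the worst-case number of coordinates needed is $\exp\exp(\Theta(1/\epsilon^2))$. Theorems 2 and 3 give the same rate for the number of samples, up to the factor $\log d$.

**Implication for sample-wise methods** Items 1 and 3 show that sample-wise certification can fail for every model on a task that is almost perfectly solvable under UPs. Changing the architecture or the training method cannot repair this.

**The role of the input distribution** Some assumption on the inputs is necessary. If $X$ is uniform on $\{\pm1\}^d$ and $Y$ is its parity, rounding removes every perturbation of radius below $1$. Yet no junta on fewer than $d$ coordinates beats guessing.

## 6 Conclusion

For inputs satisfying Assumption 1, robustness to universal $\ell_\infty$ perturbations is governed by a set of coordinates whose size does not grow with the dimension. For fixed radius and tolerance, a nearly optimal classifier can therefore be learned and tightly certified in polynomial time. When a fixed fraction of the radius may be lost, the size of this set is $\exp\exp(\Theta(1/\epsilon^2))$ in the worst case. We do not know whether the same rate holds with no loss of radius, or what replaces a junta for strongly correlated inputs.

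## References

T. Austin. On the failure of concentration for the $\ell^\infty$-ball. *Israel Journal of Mathematics*, 2016.

D. Banerjee and G. Singh. Relational DNN verification with cross executional bound refinement. *ICML*, 2024.

R. Bouyrie. An unified approach to the junta theorem for discrete and continuous models. arXiv preprint, 2017.

A. De and R. Servedio. Efficient deterministic approximate counting for low-degree polynomial threshold functions. *STOC*, 2014.

E. Dohmatob. Classifier-independent lower-bounds for adversarial robustness. arXiv:2006.09989, 2020.

E. Dohmatob, C. Guo, and M. Goibert. Origins of low-dimensional adversarial perturbations. *AISTATS*, 2023.

A. Eskenazis and P. Ivanisvili. Learning low-degree functions from a logarithmic number of random queries. *STOC*, 2022.

A. Fawzi, H. Fawzi, and O. Fawzi. Adversarial vulnerability for any classifier. *NeurIPS*, 2018.

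E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 1998.

A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

D. Kane. A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions. *FOCS*, 2012.

N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 1993.

S.-M. Moosavi-Dezfooli, A. Fawzi, O. Fawzi, and P. Frossard. Universal adversarial perturbations. *CVPR*, 2017.

S.-M. Moosavi-Dezfooli, A. Fawzi, O. Fawzi, P. Frossard, and S. Soatto. Robustness of classifiers to universal perturbations: A geometric perspective. *ICLR*, 2018.

I. Nourdin and G. Peccati. *Normal Approximations with Malliavin Calculus*. Cambridge University Press, 2012.

A. Shafahi, W. R. Huang, C. Studer, S. Feizi, and T. Goldstein. Are adversarial examples inevitable? *ICLR*, 2019.

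A. Shafahi, M. Najibi, Z. Xu, J. Dickerson, L. S. Davis, and T. Goldstein. Universal adversarial training. *AAAI*, 2020.

C. Xu and G. Singh. Cross-input certified training for universal perturbations. *ECCV*, 2024.

Y. Zeng, Z. Shi, M. Jin, F. Kang, L. Lyu, C.-J. Hsieh, and R. Jia. Towards robustness certification against universal perturbations. *ICLR*, 2023.

## A Proofs

### A.1 Proof of Proposition 1

Let $P$ be a tensor of order $\ell$. For a nonempty proper subset $S\subset[\ell]$, let $\|P\|_S$ be the operator norm of the flattening whose rows are indexed by the positions in $S$. Let $P\otimes_SP$ be the contraction of two copies of $P$ over $S$. Then $\|P\otimes_SP\|\le\|P\|_S\|P\|$. For every $S\subseteq[\ell]$ we also have $\|P\otimes_SP\|\le\|P\|^2$.

Let $P_J$ be $P$ with every entry that involves a coordinate outside $J$ set to zero. For $\ell\ge2$, call $P$ *$\theta$-regular* if $\|P\|_S\le\theta$ for all nonempty proper $S$. For $\ell=1$, call it $\theta$-regular if $\|P\|_\infty\le\theta$. If $P$ is $\theta$-regular, so is $P_J$.

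We use three properties of Definition 1.

- **(M1)** Every $\nu$ masks $P$ to level $\|P\|$. Levels add under sums of tensors. They are unchanged by permuting tensor positions, since $\nabla^\ell F$ is symmetric.
- **(M2)** Adding an independent random vector to $\nu$ preserves masking, since the class of test functions is invariant under translation.
- **(M3)** If $\nu$ masks $P$ to level $\beta$, and $Q$ has order $b$ and norm at most $1$, then $\nu$ masks $P\otimes Q$ to level $\beta$. To see this, use the test function $\langle Q,\nabla^bF\rangle$.

Let $z$ have density $\varphi(u)\propto(1-u^2)^5$ on $[-1,1]$. Its score is $s(u)=-\varphi'(u)/\varphi(u)=10u/(1-u^2)$. We have $\mathbb Es(z)=0$, and
$$\kappa=\max\{1,\ \mathbb Es(z)^4,\ \mathbb Es'(z)^2\}$$
is finite. If $h$ is bounded and $C^1$ on $(-1,1)$ with $\mathbb E|h'(z)|<\infty$, then
$$\mathbb E[s(z)h(z)]=\mathbb Eh'(z). \tag{2}$$
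A *score vector* is a vector of independent copies of $s(z)$.

**Lemma 1.** *Let $I$ and $S_0$ be disjoint sets of positions of $P$. Let $\tilde P$ be obtained by inserting independent score vectors at the positions in $I$. Then*
$$\mathbb E\|\tilde P\otimes_{S_0}\tilde P\|^2\le(3\kappa)^{|I|}\max_{S_0\subseteq S\subseteq S_0\cup I}\|P\otimes_SP\|^2.$$

*Proof.* Let $(s_i)$ be a score vector, let $v=\mathbb Es_i^2$, and let $T_{il}$ be vectors in a Hilbert space. In the expansion
$$\sum_{i,l}s_is_lT_{il}=v\sum_iT_{ii}+\sum_i(s_i^2-v)T_{ii}+\sum_{i<l}s_is_l(T_{il}+T_{li}),$$
the scalar factors $1$, $s_i^2-v$ and $s_is_l$ are mutually orthogonal. Hence
$$\mathbb E\Big\|\sum_{i,l}s_is_lT_{il}\Big\|^2\le\kappa\Big\|\sum_iT_{ii}\Big\|^2+2\kappa\sum_{i,l}\|T_{il}\|^2.$$
Apply this to one position in $I$, conditionally on the other score vectors. The first term contracts that position, and the second leaves it free in both copies. Induction on $|I|$ finishes the proof. ∎

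**Lemma 2.** *Let $0<\sigma,\beta\le1$ and $D\ge(6\kappa\ell/\sigma)^\ell$. Let $P_1,\dots,P_N$ be $\theta$-regular tensors of order $\ell$ and norm at most $1$, where $\theta\le N^{-1}(\beta/3D)^4$. Then some $\nu$ with $\|\nu\|_\infty\le\sigma$ masks all of them to level $\beta$.*

*Proof.* Let $z_2,\dots,z_\ell\in\mathbb R^d$ have independent coordinates with density $\varphi$, and let $s_a=s(z_a)$ coordinatewise. Let $\zeta_1,\dots,\zeta_N$ be independent standard Gaussians. Put $\omega=\sigma/\ell$ and $\lambda=3D/\beta$, and define
$$W=\lambda\sum_t\zeta_tP_t,\qquad V=W(\cdot,s_2,\dots,s_\ell)\in\mathbb R^d,\qquad x=z_2+\dots+z_\ell+V.$$
Let $\nu=\omega x$ if $\|V\|_\infty\le1$, and $\nu=0$ otherwise. Then $\|\nu\|_\infty\le\sigma$.

Fix $P=P_t$ and a test function $F$, and put $\Phi(u)=F(\omega u)$. All derivatives of $\Phi$ up to order $\ell$ have norm at most $1$. Write $P[s_2,\dots,s_a]$ for $P$ with these vectors inserted at positions $2,\dots,a$. For $1\le a\le\ell$, let
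$$I_a=\mathbb E\big\langle P[s_2,\dots,s_a],\nabla^{\ell-a+1}\Phi(x)\big\rangle.$$
We need to bound $I_1=\omega^\ell\,\mathbb E\langle P,\nabla^\ell F(\omega x)\rangle$.

Gaussian integration by parts in $\zeta_t$ gives $\lambda I_\ell=\mathbb E[\zeta_t\Phi(x)]$. Thus $|I_\ell|\le1/\lambda$.

For $2\le a\le\ell$, let $R_a=\partial V/\partial z_a$, so that $\partial x/\partial z_a=\mathrm{Id}+R_a$. Let $A_a$ be the flattening of $P[s_2,\dots,s_{a-1}]$ whose rows are indexed by position $a$. It does not depend on $z_a$. Applying (2) to each coordinate of $z_a$ gives
$$I_a=I_{a-1}+\mathbb E\big\langle R_aA_a,\nabla^{\ell-a+2}\Phi(x)\big\rangle.$$
By independence, $\mathbb E\|R_a\|^2\le\lambda^2N\kappa^\ell$. Apply Lemma 1 with $S_0=\{a\}$. The sets $S$ that occur are nonempty and omit position $1$, so regularity gives
$$\mathbb E\|A_a\|_{\rm op}^4\le\mathbb E\|A_a^\top A_a\|^2\le(3\kappa)^\ell\theta^2.$$
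Since $\|R_aA_a\|\le\|R_a\|\,\|A_a\|_{\rm op}$, Cauchy–Schwarz yields $|I_a-I_{a-1}|\le\lambda(3\kappa)^\ell\sqrt{N\theta}$. We have $D\ge\ell(3\kappa/\omega)^\ell$, and therefore
$$|\mathbb E\langle P,\nabla^\ell F(\omega x)\rangle|\le D/\lambda+D\lambda\sqrt{N\theta}\le2\beta/3.$$

It remains to account for the truncation. Let $w_i=\sum_t\|P_t(e_i,\cdot)\|^2$. Regularity gives $w_i\le N\theta^2$, and $\sum_iw_i\le N$. Apply Lemma 1 with $S_0=\emptyset$ to $W(e_i,\cdot)$, conditionally on $\zeta$:
$$\mathbb EV_i^4\le(3\kappa)^{\ell-1}\,\mathbb E\|W(e_i,\cdot)\|^4\le(3\kappa)^\ell\lambda^4w_i^2.$$
Markov's inequality and a union bound give
$$\mathbb P(\|V\|_\infty>1)\le D\lambda^4N^2\theta^2\le D(\beta/3D)^4\le\beta/6.$$
The integrand is bounded by $1$. Replacing $\omega x$ by $\nu$ therefore changes the expectation by at most $\beta/3$. ∎

*Proof of Proposition 1.* Let $D=(6\kappa k^2/\sigma)^k$ and $C_0=72\kappa$, so that $B\ge12D$. We prove the following claim by induction on $\ell\le k$.

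> For every $B\ge12D$ and every family of at most $B$ tensors of orders in $[1,\ell]$ and norm at most $1$, there are a set $J$ and a random vector $\nu$ with $|J|\le B^{22^\ell}$ and $\|\nu\|_\infty\le\ell\sigma/k$, such that $\nu$ masks $G-G_J$ to level $1/B$ for each $G$ in the family.

Set $\theta=B^{-10}$. Then $\theta\le(2B)^{-1}(12BD)^{-4}$. By Lemma 2, any $2B$ or fewer $\theta$-regular tensors of a common order at most $k$ and of norm at most $1$ can be masked to level $1/(4B)$ with amplitude $\sigma/k$.

For $\ell=1$, let $J$ contain the coordinates at which some vector in the family exceeds $\theta$ in absolute value. Then $|J|\le B^{21}$, and each $G-G_J$ is $\theta$-regular. This proves the base case.

Now let $\ell\ge2$, and consider a tensor $G$ of order $\ell$ in the family. While some flattening of the remainder has operator norm above $\theta$, subtract its leading singular component. Each step lowers the squared norm by more than $\theta^2$. We obtain
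$$G=G^{\rm reg}+\sum_uP_u\otimes Q_u,$$
with at most $B^{20}$ products, each up to a permutation of positions. Here $G^{\rm reg}$ is $\theta$-regular, the factors $P_u,Q_u$ have orders in $[1,\ell-1]$, and all these tensors have norm at most $1$.

Collect all the factors, together with the original tensors of order below $\ell$. There are at most $2B^{21}+B\le B^{22}$ of them. The inductive claim with $B^{22}$ in place of $B$ gives a set $J$ of size at most $B^{22^\ell}$ and a random vector $\nu'$. Let $\nu''$ be an independent vector of amplitude $\sigma/k$ that masks every $G^{\rm reg}$ and every $G^{\rm reg}_J$ to level $1/(4B)$. We have
$$G-G_J=G^{\rm reg}-G^{\rm reg}_J+\sum_u\big[(P_u-P_{u,J})\otimes Q_u+P_{u,J}\otimes(Q_u-Q_{u,J})\big].$$
By (M1)–(M3), $\nu'+\nu''$ masks this tensor to level $1/(2B)+2B^{20}B^{-22}\le1/B$. The tensors of lower order are covered by the inductive claim and (M2). This proves the claim.

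Apply the claim with $\ell=k$ to the tensors in the proposition. Their entries are small, so
$$\|G_J\|\le B^{-50^k}|J|^{k/2}\le1/B.$$
By (M1), each $G$ is masked to level $2/B$. ∎

### A.2 Proof of Theorem 1

**Case (a).** We prove the statement for every integer $k\ge16\kappa M^2/(\sigma\eta)^2$. Note that $k\ge1/\sigma$ and $k\ge M/\eta$.

Let $u=g-\Pi_Jg$. Then $\|u\|\le M$ and $u$ has no constant term. Since $J\supseteq J_k$, all its Hermite coefficients of degree at most $k$ are smaller than $M\tau_k$ in absolute value.

For $c\in[K]$ and $1\le\ell\le k$, define a symmetric tensor $G_{c,\ell}$ of order $\ell$. Its entry at an index tuple with multiplicities $\alpha$ is $M^{-1}\hat u_c(\alpha)\sqrt{\alpha!/\ell!}$. It has norm at most $1$ and entries at most $\tau_k$ in absolute value.

Take $B=4K(2C_0k^3)^k$. For large $C_1$ we have $\tau_k\le B^{-50^k}$. Proposition 1 gives $\nu_1$ with $\|\nu_1\|_\infty\le\sigma/2$ that masks all $Kk$ tensors to level $2/B$.

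Let $h$ be any classifier, and put $\bar h_c(x)=\int h_c(\cdot+x)\,d\gamma$. Differentiating the Gaussian kernel gives $\partial^\alpha\bar h_c(x)=\sqrt{\alpha!}\,\langle H_\alpha,h_c^x\rangle$. By Bessel's inequality, $\|\nabla^j\bar h_c\|\le\sqrt{j!}$ everywhere. So $F=\bar h_c/\sqrt{\ell!}$ is a test function of order $\ell$, and
$$\sum_{|\alpha|=\ell}\hat u_c(\alpha)\langle H_\alpha,h_c^x\rangle=M\langle G_{c,\ell},\nabla^\ell F(x)\rangle.$$
Summing over $c$ and $\ell$, we get
$$|\mathbb E\langle\mathsf P_{\le k}u,h^{\nu_1}\rangle|\le2KkM/B\le\eta/2. \tag{3}$$

Next let $\nu_2=(\sigma/2)z$, where $z$ is independent of $\nu_1$ and has independent coordinates with density $\varphi$. Differentiating this density gives
$$\partial_i\,\mathbb Eh_c(x+\nu_2)=(2/\sigma)\,\mathbb E[s(z_i)h_c(x+\nu_2)].$$
The variables $s(z_i)$ are orthogonal and $\sum_ch_c^2\le1$. By Bessel's inequality, $\mathbb Eh^{\nu_2}$ is $(2\sqrt\kappa/\sigma)$-smooth.

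Put $\nu=\nu_1+\nu_2$ and $\mathcal Sh=\mathbb Eh^\nu$. Then $\|\nu\|_\infty\le\sigma$, and $\mathcal Sh$ is $\Lambda$-smooth with
$$\Lambda=2\sqrt\kappa/\sigma\le\eta\sqrt k/(2M).$$
By (1), $|\langle\mathsf P_{>k}u,\mathcal Sh\rangle|\le\eta/2$. Applying (3) to the classifier $\mathbb Eh^{\nu_2}$ and adding the two bounds, we conclude that
$$|\langle g-\Pi_Jg,\mathcal Sh\rangle|\le\eta\qquad\text{for every classifier }h. \tag{4}$$

Define $f'=\Pi_J\mathcal Sf$, which is a $\Lambda$-smooth $J$-junta. Let $\|\delta\|_\infty\le\epsilon-\sigma$, and let $\delta_J$ be $\delta$ with the coordinates outside $J$ set to zero. The operator $\Pi_J$ is self-adjoint and commutes with translation by $\delta_J$. Using (4),
$$U(f',\delta)=\langle\Pi_Jg,\mathcal S(f^{\delta_J})\rangle\ge\langle g,\mathcal S(f^{\delta_J})\rangle-\eta=\mathbb E\,U(f,\delta_J+\nu)-\eta\ge\mathrm{Acc}_\epsilon(f)-\eta.$$

**Case (b).** Let $\eta'=\eta/4$ and $k_0=1$, and define
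$$\sigma_j=\frac{\epsilon\eta'}{Mk_j},\qquad k_{j+1}=\left\lceil\frac{16\kappa M^2}{(\sigma_j\eta')^2}\right\rceil.$$
The degree ranges $(k_j,k_{j+1}]$ are disjoint. Hence for some $j<\lceil M^2/\eta'^2\rceil$, the part of $g$ in that range has norm at most $\eta'$.

With $a=5\sqrt\kappa M^2/(\epsilon\eta'^2)$, the recursion gives $k_{i+1}\le(ak_i)^2$. So $k_i\le a^{2^{i+1}}$ for all $i$. In particular $k_{j+1}\le k$, and $J\supseteq J_{k_{j+1}}$.

Apply case (a) with $\sigma_j$, $\eta'$ and $k_{j+1}$. It gives an $(\eta'\sqrt{k_{j+1}}/M)$-smooth $J$-junta $f_1$ with $\mathrm{Acc}_{\epsilon-\sigma_j}(f_1)\ge\mathrm{Acc}_\epsilon(f)-\eta'$. Let $\rho=1-\sigma_j/\epsilon$, and define
$$f'(x)=T_\rho f_1(x)=\mathbb Ef_1\big(\rho x+\sqrt{1-\rho^2}\,Z\big),\qquad Z\sim\gamma.$$
This is a $J$-junta with the same smoothness bound. The operator $T_\rho$ is self-adjoint and multiplies degree $\ell$ by $\rho^\ell$. Moreover $(f')^\delta=T_\rho(f_1^{\rho\delta})$. Therefore
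$$U(f',\delta)=U(f_1,\rho\delta)-\langle g-T_\rho g,f_1^{\rho\delta}\rangle.$$

We split the last inner product by degree.

- Degrees up to $k_j$ contribute at most $Mk_j(1-\rho)=\eta'$.
- Degrees in $(k_j,k_{j+1}]$ contribute at most $\eta'$, by the choice of $j$.
- Higher degrees contribute at most $\eta'$, by (1).

If $\|\delta\|_\infty\le\epsilon$, then $\|\rho\delta\|_\infty\le\epsilon-\sigma_j$. Hence $U(f',\delta)\ge\mathrm{Acc}_\epsilon(f)-4\eta'$. ∎

### A.3 Proof of Theorem 2

Put $m=\lceil4k/\tau_k^2\rceil$. In both cases of Theorem 1, $M$ and $1/\eta$ are at most $k$. The algorithm uses two independent batches.

**Step 1: selecting coordinates.** On the first batch, estimate every $\hat g_c(\alpha)$ with $|\alpha|\le k$ by a median of means, to precision
$$\tau'=\min\Big\{M\tau_k/4,\ \eta\big/\sqrt{K(m+1)^k}\Big\}.$$
Gaussian hypercontractivity gives $\|H_\alpha\|_{L^4(\gamma)}\le3^{k/2}$. Under Assumption 1, each summand therefore has second moment at most $M3^k$. So $O(M3^k\tau'^{-2}\ln(2K(d+1)^k/\xi))$ examples make all estimates accurate with probability at least $1-\xi/2$.

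Let $J$ contain the coordinates that occur in a coefficient of estimated magnitude at least $3M\tau_k/4$. If $|J|>m$, reset $J$ to the empty set. When the estimates are accurate, Parseval's identity shows that no reset occurs, and $J\supseteq J_k$. The estimates supported on $J$ then define a polynomial $\tilde g$ with $\|\tilde g-\mathsf P_{\le k}\Pi_Jg\|\le\eta$. Consequently, every $J$-junta $h$ and every $\delta$ satisfy
$$|U(h,\delta)-\langle\tilde g,h^\delta\rangle|\le\eta+M\|\mathsf P_{>k}h^\delta\|. \tag{5}$$

**Step 2: selecting a classifier.** Take a grid of mesh $\lambda=1/(3\sqrt{km})$ in a large box in $\mathbb R^J$. Form a finite class $\mathcal H$ as follows. Assign to each grid point a probability vector with a fixed large denominator, interpolate multilinearly, and compose with the projection onto the box.

Choose the box and the denominator, independently of $d$, so that truncation and rounding each cost at most $\eta/(3M)$ in $L^2(\gamma)$, uniformly over shifts of $\ell_\infty$ norm at most $1$. Interpolating an $(\eta\sqrt k/M)$-smooth classifier costs at most another $\eta/(3M)$. Thus every such $J$-junta $f'$ has an approximant $h\in\mathcal H$ with
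$$\|h^\delta-(f')^\delta\|\le\eta/M\qquad\text{for all }\|\delta\|_\infty\le1.$$

Each output of a member of $\mathcal H$ is $(m/\lambda)$-Lipschitz in $\ell_\infty$. Let $\mathcal D\subseteq[-\epsilon',\epsilon']^J$ be an $(\eta\lambda/m)$-net in $\ell_\infty$, of size at most $(3m/(\eta\lambda))^m$. By exhaustive search and numerical integration, find $h\in\mathcal H$ that maximizes, to within $\eta$, the score
$$\min_{\delta\in\mathcal D}\big[\langle\tilde g,h^\delta\rangle-M\|\mathsf P_{>k}h^\delta\|\big].$$

**Step 3: certification.** Let $\hat U$ be the empirical accuracy on a second batch of $O(\eta^{-2}\ln(4|\mathcal D|/\xi))$ examples. Return $h$ and
$$v=\min_{\delta\in\mathcal D}\hat U(h,\delta)-2\eta.$$
By Hoeffding's inequality, $|\hat U(h,\delta)-U(h,\delta)|\le\eta$ throughout $\mathcal D$ with probability at least $1-\xi/2$. The Lipschitz bound then gives $\mathrm{Acc}_{\epsilon'}(h)\ge v$. This argument does not use Assumption 1, and it proves the first guarantee.

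For the second guarantee, suppose both batches succeed. Theorem 1 gives an $(\eta\sqrt k/M)$-smooth $J$-junta with accuracy at least $\mathrm{OPT}_\epsilon-2\eta$ at radius $\epsilon'$. Its approximant $h_*\in\mathcal H$ has accuracy at least $\mathrm{OPT}_\epsilon-3\eta$. By (1), it also satisfies $M\|\mathsf P_{>k}h_*^\delta\|\le2\eta$ on $\mathcal D$.

By (5), the score of $h_*$ is at least $\mathrm{OPT}_\epsilon-8\eta$. The score of $h$ is then at least $\mathrm{OPT}_\epsilon-9\eta$. Applying (5) again gives $\min_{\delta\in\mathcal D}U(h,\delta)\ge\mathrm{OPT}_\epsilon-10\eta$, so $v\ge\mathrm{OPT}_\epsilon-13\eta$.

Both batches fit within the stated $n$. Step 1 takes $O(nd^k)$ operations. Step 2 takes a number of operations independent of $d$, and Step 3 takes $O(n)$. ∎

### A.4 Proof of Theorem 3

**The task.** Let $n_a=2^{2^a}$, so that $n_1=4$ and $n_{a+1}=n_a^2$. We fix the depth $L$ below. Split the input into blocks $x^{(a)}\in\mathbb R^{n_a}$ for $1\le a\le L+1$. Put $N=n_{L+1}$, so that $N\le d\le2N$.

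Start from $q^{(L+1)}=x^{(L+1)}$. For $a=L,\dots,1$, reshape $q^{(a+1)}$ into an $n_a\times n_a$ matrix $A^{(a)}$ and set
$$q^{(a)}=A^{(a)}x^{(a)}/\sqrt{n_a}.$$
The label is $y=\mathrm{sign}(p)$, where $p=\frac12\sum_{i=1}^4q_i^{(1)}$. It is balanced because $p$ is odd in the last block.

Let $r_a=\prod_{b=a}^L\|x^{(b)}\|/\sqrt{n_b}$, with $r_{L+1}=1$. Conditionally on $x^{(a)},\dots,x^{(L)}$, the vector $q^{(a)}$ has law $N(0,r_a^2I)$. Since $\mathbb E[n/\chi_n^2]=n/(n-2)$, we have
$$\mathbb Er_1^{-1}\le\prod_a\big(n_a/(n_a-2)\big)^{1/2}\le2.$$
Hence
$$\mathbb P(|p|\le u)\le2u\qquad\text{for all }u>0. \tag{6}$$

The sequence $r_{L+1}^2,r_L^2,\dots,r_1^2$ is a nonnegative martingale of mean one. Its maximum exceeds $4/\eta$ with probability at most $\eta/4$. An $n\times n$ standard Gaussian matrix has operator norm above $(2+t)\sqrt n$ with probability at most $e^{-t^2n/2}$.

Take $t^2=\ln(8/\eta)$ and $R=(2+t)\sqrt{4/\eta}$. Let $\mathcal E_a$ be the event that $\|A^{(b)}\|_{\rm op}\le R\sqrt{n_b}$ for all $a\le b\le L$. A union bound gives $\mathbb P(\mathcal E_1^c)\le\eta/2$. The event $\mathcal E_a$ depends only on the blocks after block $a$.

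**Item 1.** The classifier runs the same recursion on the input it observes, with one change. Before each multiplication, it clips the singular values of the matrix at $R\sqrt{n_a}$. Denote the clipped matrix by $\tilde A^{(a)}$, the vectors by $\tilde q^{(a)}$, and the output by $\tilde p$.

Fix $\delta$ with $\|\delta\|_\infty\le\epsilon$, and let
$$\theta_a=n_a^{-1}\,\mathbb E\big[\mathbb 1_{\mathcal E_a}\|\tilde q^{(a)}-q^{(a)}\|^2\big].$$
Then $\theta_{L+1}\le\epsilon^2$. Clipping is the Euclidean projection onto an operator-norm ball, and on $\mathcal E_a$ this ball contains $A^{(a)}$. Therefore, on $\mathcal E_a$,
$$\|\tilde A^{(a)}-A^{(a)}\|\le\|\tilde q^{(a+1)}-q^{(a+1)}\|.$$
The error at layer $a$ satisfies
$$\sqrt{n_a}\,(\tilde q^{(a)}-q^{(a)})=(\tilde A^{(a)}-A^{(a)})x^{(a)}+\tilde A^{(a)}\delta^{(a)}.$$
Because $\delta$ is universal, both matrices and $\mathcal E_a$ are independent of $x^{(a)}$. The cross term thus has mean zero. Also $\|\tilde A^{(a)}\delta^{(a)}\|^2\le R^2n_a^2\epsilon^2$. Dividing by $n_a^2=n_{a+1}$ gives
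$$\theta_a\le\theta_{a+1}+R^2\epsilon^2.$$

It follows that $\mathbb E[\mathbb 1_{\mathcal E_1}(\tilde p-p)^2]\le4(1+LR^2)\epsilon^2$. By (6) with $u=\eta/8$ and Markov's inequality, the classifier errs with probability at most
$$\eta/2+\eta/4+256(1+LR^2)\epsilon^2/\eta^2.$$
Choose $L=\lfloor\eta^3/(2048R^2\epsilon^2)\rfloor$. For small enough $c$, this bound is at most $\eta$, and $d\ge2^{2^{L+1}}\ge\exp\exp(c/\epsilon^2)$.

**Item 2.** Unrolling the recursion gives $y=\mathrm{sign}\langle w,x^{(L+1)}\rangle$, where
$$w=\tfrac12\mathbf 1\otimes\frac{x^{(1)}}{\|x^{(1)}\|}\otimes\dots\otimes\frac{x^{(L)}}{\|x^{(L)}\|}\in\mathbb R^N.$$
This is a unit vector with $\mathbb Ew_i^2=1/N$ for every $i$.

Reveal the first $L$ blocks and a set $S$ of coordinates in the last block. Given $w$, the best achievable accuracy is $\frac12+\frac1\pi\arcsin\|w_S\|\le\frac12+\frac12\|w_S\|$. Its mean is at most $\frac12+\frac12\sqrt{|S|/N}$. For $|S|\le\eta^2d$, this is at most $\frac12+\eta$.

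**Item 3.** Reflect the last block in the hyperplane orthogonal to $w$. This involution $x\mapsto x'$ preserves $\gamma$ and flips the label. It moves the input by $2|\langle w,x^{(L+1)}\rangle|\,\|w\|_\infty$ in $\ell_\infty$.

We have $\mathbb E\|w\|_\infty^4\le3/n_L$, and $\langle w,x^{(L+1)}\rangle$ is a standard Gaussian independent of $w$. So the displacement exceeds $\epsilon$ with probability at most $144/(n_L\epsilon^4)$, which is at most $\eta$ for small $c$. Otherwise, the sample-wise adversary can move $x'$ to $x$. The robust accuracies at $x$ and $x'$ then sum to at most $f_{y(x)}(x)+f_{y(x')}(x)=1$. Averaging proves the claim.

**Item 4.** Reveal the signs in the first $L$ blocks to the learner, and let $\varsigma\in\{\pm1\}^N$ be the remaining signs. Fix a classifier, and let $a(\varsigma)$ be its clean accuracy on task $\varsigma$. Since $a(-\varsigma)=1-a(\varsigma)$, the set $\mathcal A=\{a\le1/2\}$ has measure at least $1/2$.

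Two tasks whose signs differ on $S$ assign different labels with probability
$$\mathbb E\big[\tfrac2\pi\arcsin\|w_S\|\big]\le\sqrt{|S|/N}.$$
Thus $a(\varsigma)>1/2+\eta$ forces $\varsigma$ to be at Hamming distance more than $\eta^2N$ from $\mathcal A$. McDiarmid's inequality on the cube gives $\mathbb P(\mathcal A)\,\mathbb P(\mathrm{dist}(\varsigma,\mathcal A)\ge u)\le e^{-u^2/N}$. The event therefore has probability at most $2e^{-\eta^4N}$.

The learner's inputs and coins are independent of $\varsigma$. Once they are fixed, its output is determined by the $n$ labels, so it has at most $2^n$ possible outputs. For $n\le\eta^4d/4\le\eta^4N/2$, its success probability is at most $2^{n+1}e^{-\eta^4N}\le2e^{-\eta^4N/2}$. This is at most $1/4$ when $c$ is small enough. ∎
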